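\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\vs}{\bm{\sigma}}

\begin{document}

\title[A short proof of memorization with width two]{A Short Proof of Finite Sample Memorization by ReLU Networks of Width Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hern\'andez and Zuazua proved that $N$ distinct points of $\R^d$, divided into $M$ classes, can be classified exactly by a ReLU network of width $2$ and depth $2N+4M-1$, and that width $1$ does not suffice. We give a half-page proof of this theorem. The data are placed on a line, to the right of all the labels, and each layer sends the rightmost point to its label without moving any other point. This device is adapted from a step in the work of Lin and Jegelka on residual networks. The proof needs no auxiliary lemma, gives the weights in closed form, allows arbitrary nonnegative labels, and works for every depth $L\ge N+1$.

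The same maps handle vector-valued labels and give a short proof of universal approximation in $L^p$ with width $d+1$, including a depth estimate for Sobolev functions on Lipschitz domains.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

\subsection{Motivation and summary of the main results}
A network \emph{memorizes} a dataset $\{(x_i,y_i)\}_{i=1}^N$ when its input-output map $\phi$ satisfies
\[
\phi(x_i)=y_i,\qquad i=1,\dots,N.
\]
If layers are read as time steps, this is a problem of simultaneous control: one sequence of weights has to steer $N$ initial states to $N$ targets. The obstacle is that a layer chosen for one point also acts on all the others.

Hern\'andez and Zuazua \cite{HZ} solve this problem with two neurons per layer. They project the data onto a line, compress each class to a point, sort the resulting points, and move them to their labels. Each of the last three stages is a separate inductive construction in the plane. This note shows the following.
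\begin{itemize}
\item If the projected data lie to the right of all the labels, the points can be moved one at a time with no interference. One formula then replaces the three inductions.
\item The same formula yields memorization of labels in $\R^m_+$ with width $m+1$, and universal approximation in $L^p(\Omega;\R_+)$ with width $d+1$.
\end{itemize}

\subsection{Problem formulation}
We use the architecture of \cite{HZ}. Let $\sigma(t)=\max\{t,0\}$, and let $\vs$ apply $\sigma$ to each coordinate of a vector. A \emph{network} of \emph{depth} $L$ is a recursion
\begin{equation}\label{eq:net}
x^0=x\in\R^d,\qquad x^j=\vs(W_jx^{j-1}+b_j),\quad j=1,\dots,L,
\end{equation}
with $W_j\in\R^{d_j\times d_{j-1}}$, $b_j\in\R^{d_j}$ and $d_0=d$. Its \emph{width} is $\max\{d_1,\dots,d_L\}$, and its input-output map is $\phi(x)=x^L$. The last layer counts towards the depth and carries an activation, so outputs are nonnegative. There are no skip connections.

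\subsection{Statement of the main results and strategies of the proofs}

\subsubsection{Finite sample memorization}
The following statement contains \cite[Theorem 1.1]{HZ}.

\begin{theorem}[Finite sample memorization]\label{thm:main}
Let $d,N\ge1$, let $x_1,\dots,x_N\in\R^d$ be distinct, and let $y_1,\dots,y_N\ge0$. For every $L\ge N+1$ there is a network \eqref{eq:net} of width $2$ and depth $L$ with
\[
\phi(x_i)=y_i,\qquad i=1,\dots,N.
\]
In particular, for labels in $\{0,\dots,M-1\}$, $M\ge1$, one can take $L=2N+4M-1$.

The width is sharp: for all $d\ge1$, $N\ge3$ and $M\ge2$, some dataset of $N$ distinct points with labels in $\{0,\dots,M-1\}$ is memorized by no network of width $1$, whatever its depth.
\end{theorem}

\emph{Strategy of proof.} Two neurons can compute a map that is the identity on an interval $[0,s]$ and has any desired slope beyond $s$. Place the data to the right of all the labels, and choose $s$ so that only the rightmost point lies beyond it. A suitable slope sends that point to its label. It now lies to the left of all the untreated points, where no later layer moves it.

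\begin{corollary}[Vector-valued labels]\label{cor:vector}
Let $m\ge1$. Any $N$ distinct points of $\R^d$ with labels in $\R^m_+$ are memorized by a network of width $m+1$ and any prescribed depth $L\ge N+1$.
\end{corollary}

This contains \cite[Corollary 1.2]{HZ}, where the width is $2m$. If the last activation is omitted, labels of either sign are allowed: add a constant to all labels and subtract it in the last bias.

\subsubsection{Universal approximation}

\begin{theorem}[Universal approximation]\label{thm:uat}
Let $1\le p<\infty$, let $\Omega\subset\R^d$ be a bounded domain, and let $f\in L^p(\Omega;\R_+)$. For every $\varepsilon>0$ there is a network of width $d+1$ with $\|\phi-f\|_{L^p(\Omega)}<\varepsilon$. If $\Omega$ is Lipschitz and $f\in W^{1,p}(\Omega)$, its depth can be taken to satisfy
\begin{equation}\label{eq:depth}
L\le C\bigl(1+\|f\|_{W^{1,p}(\Omega)}^d\,\varepsilon^{-d}\bigr),\qquad C=C(\Omega,d,p).
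\end{equation}
\end{theorem}

\emph{Strategy of proof.} The maps used for Theorem~\ref{thm:main} can also collapse intervals to points. Applied to one coordinate after another, they send slightly shrunken grid cells to distinct points. Theorem~\ref{thm:main} then assigns to each of these points the mean of $f$ on its cell.

\begin{remark}\label{rem:domain}
In \cite[Theorem 1.4]{HZ} the depth estimate is stated for every bounded domain, with a constant depending only on $d$, $p$ and the measure of $\Omega$. Appendix~\ref{app} shows that no such constant exists when $d\ge2$. Estimate \eqref{eq:depth}, for Lipschitz domains, is the form that the same authors adopt in \cite[Theorem 3.4]{HZ2}.
\end{remark}

\subsection{Related work}\label{sec:related}\mbox{}

\smallbreak
\noindent\textbf{Finite sample memorization.}
Reducing to one dimension by a generic projection is standard; see \cite{Zhang,Siegel,HZ}. So is the monotonicity argument that excludes width $1$; see \cite{KMP}. Combined with such a projection, two results older than \cite{HZ} already give memorization with width $2$. They are the shortest earlier routes that we know.

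Hanin and Sellke \cite[Propositions 2 and 4]{HS} first prove by induction that finite data can be interpolated by a string of maxima and minima of affine functions. Each extreme point is added with two affine functions, chosen steep enough relative to the string built so far. They then show that a network can evaluate such a string, after a shift that makes its terms nonnegative. This takes about $2N$ layers.

Park, Yun, Lee and Shin \cite[Lemmas 9 and 14]{PYLS} form the piecewise linear interpolant of the data and realize it by induction on the number of pieces. One neuron carries a truncated copy of the input. The other accumulates the changes of slope, with an offset that protects the partial sums from the activation. This takes $N+O(1)$ layers. A similar construction of width $3$ is in \cite[Proposition 3.6]{DHP}. For well-separated data and finitely many labels, somewhat wider networks need far fewer layers \cite{VYS,YY}.

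\smallbreak
\noindent\textbf{Residual networks and control.}
The idea closest to our proof is due to Lin and Jegelka \cite{LJ}, who show that residual networks with one neuron per block are dense in $L^1$. They first build a function whose plateaus lie at equally spaced heights above the target values. They then lower the plateaus to those values one at a time, starting from the top. Step~2 in Section~\ref{sec:proof} is this last device, with arbitrary heights. Steering one point at a time while a half-space stays frozen is also the method of Ruiz-Balet and Zuazua \cite{RZ} for neural ODEs. Compositions of increasing maps with one breakpoint are studied in \cite{Duan}.

\smallbreak
\noindent\textbf{Universal approximation.}
Density with width $d+1$ goes back to \cite{HS}, and the minimal width for scalar $L^p$ approximation on a cube is $\max\{d,2\}$ \cite{KMP}. The plan of collapsing cells and then memorizing their values, which we follow, is that of \cite{PYLS,HZ,HZ2}.

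\subsection{Our contribution}
The contribution is the proof of Theorem~\ref{thm:main}. As explained above, a depth of $N+O(1)$ can already be extracted from \cite{PYLS}. Our observation is that the final step of \cite{LJ} is enough, on its own, for memorization by plain networks of width $2$. A shifted projection supplies the distinct heights, and on $\R_+$ a skip connection is a single ReLU neuron.

The proofs through \cite{HS} and \cite{PYLS} have two parts. They represent the data by an auxiliary function, and they simulate that function with one neuron for the input and one for a partial result. The partial results take uncontrolled values at the untreated points, and the steep slopes and offsets serve to absorb these values. The present proof has neither an auxiliary function nor partial results. At every stage each data point is either at its initial position or at its label, and the verification consists of two identities.

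We do not revisit the estimates in \cite{HZ} for the norms of the parameters constructed there, nor their application to regularized training.

\subsection{Outline}
Section~\ref{sec:prelim} describes the two-neuron maps that we use, and Section~\ref{sec:example} shows them on an example. Section~\ref{sec:proof} is the whole proof of Theorem~\ref{thm:main} and can be read without the two preceding sections; it ends with the proof of Corollary~\ref{cor:vector}. Theorem~\ref{thm:uat} is proved in Section~\ref{sec:uat}, and Section~\ref{sec:comments} raises two questions.

\subsection{Notation}
We write $\R_+=[0,\infty)$. The coordinates of a vector $z$ are $z^{(1)},z^{(2)},\dots$, the first basis vector is $e_1$, and $|E|$ is the Lebesgue measure of a set $E$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Geometrical interpretation}
For $s\ge0$ and $a\in\R$, define the \emph{hinge}
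\[
h_{s,a}(t)=\sigma(t)-a\,\sigma(t-s).
\]
It fixes every point of $[0,s]$ and sends $t>s$ to $t-a(t-s)$. When $a=1$ it equals $\min\{t,s\}$ on $\R_+$. When $a>1$ it folds the half-line beyond $s$ back over the fixed interval, which lets a point overtake other points or merge with one.

\subsection{Hinges as layers}
A hinge is a linear combination of two neurons. In a composition, that linear combination is absorbed into the weights of the next layer. Each hinge therefore costs one layer of width $2$, and one further layer reads out the final value if it is nonnegative.

\section{The proof of Theorem \ref{thm:main} on an example}\label{sec:example}

Take four points with labels $1,0,2,0$, projected to the positions $6,5,4,3$. Each row below lists the positions after one more hinge, with the point that has just moved in bold.
\[
\begin{array}{l|cccc}
 & x_1&x_2&x_3&x_4\\ \hline
\text{projection} & 6&5&4&3\\
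\sigma(t)-5\,\sigma(t-5) & \mathbf{1}&5&4&3\\
\sigma(t)-5\,\sigma(t-4) & 1&\mathbf{0}&4&3\\
\sigma(t)-2\,\sigma(t-3) & 1&0&\mathbf{2}&3\\
\sigma(t)-3\,\sigma(t-2) & 1&0&2&\mathbf{0}
\end{array}
\]
The two points of class $0$ end up merged and the classes end up in order, although no layer was devoted to either task.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
\textbf{Step 1 (Placing the data to the right of the labels).}
Choose $v\in\R^d$ outside the hyperplanes $(x_i-x_j)^\perp$, $i\ne j$, whose union has measure zero. The numbers $v\cdot x_i$ are distinct; renumber the data so that they decrease. Choose $c\in\R$ so large that the numbers $t_k:=v\cdot x_k+c$, $1\le k\le N$, satisfy
\[
t_1>t_2>\dots>t_N>t_{N+1}:=\max_i y_i .
\]

\smallbreak
\noindent\textbf{Step 2 (Moving one point at a time).}
For $k=1,\dots,N$ put
\begin{equation}\label{eq:g}
g_k(t)=\sigma(t)-a_k\,\sigma(t-t_{k+1}),\qquad a_k=\frac{t_k-y_k}{t_k-t_{k+1}}.
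\end{equation}
Then
\[
g_k(t)=t\quad\text{for }0\le t\le t_{k+1},\qquad\text{and}\qquad g_k(t_k)=y_k .
\]
So $g_1,\dots,g_{k-1}$ fix $t_k$, the map $g_k$ sends it to $y_k$, and $g_{k+1},\dots,g_N$ fix $y_k\in[0,t_{N+1}]$. Therefore
\[
\phi(x):=\sigma\bigl(g_N\circ\dots\circ g_1(v\cdot x+c)\bigr)
\]
satisfies $\phi(x_k)=y_k$ for every $k$.

\smallbreak
\noindent\textbf{Step 3 (Reading off the layers).}
The map $\phi$ is a network of width $2$ and depth $N+1$, whose $k$-th layer, $k\le N$, consists of the two neurons in \eqref{eq:g}. Explicitly,
\[
W_1=\begin{pmatrix}v^\top\\ v^\top\end{pmatrix},\quad
b_1=\begin{pmatrix}c\\ c-t_2\end{pmatrix},\qquad
W_k=\begin{pmatrix}1&-a_{k-1}\\ 1&-a_{k-1}\end{pmatrix},\quad
b_k=\begin{pmatrix}0\\ -t_{k+1}\end{pmatrix}\quad(2\le k\le N),
\]
and $W_{N+1}=(1,\,-a_N)$, $b_{N+1}=0$. Appending layers $t\mapsto\sigma(t)$ does not change the output. This gives every depth $L\ge N+1$, and in particular $L=2N+4M-1$.

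\smallbreak
\noindent\textbf{Step 4 (Sharpness).}
For a network of width $1$, the function $s\mapsto\phi(se_1)$ is a composition of monotone functions of one variable, so it is monotone. Hence it cannot memorize the points $x_i=ie_1$ when the first three labels are $0,1,0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vector}]
Carry out Step~1 with $t_{N+1}=\max_i y_i^{(1)}$, send $x$ to $(v\cdot x+c)e_1\in\R^m$, and replace \eqref{eq:g} by
\[
g_k(z)=\vs(z)-\sigma\bigl(z^{(1)}-t_{k+1}\bigr)\,\frac{t_ke_1-y_k}{t_k-t_{k+1}},\qquad z\in\R^m.
\]
This map is linear in the outputs of $m+1$ neurons, fixes each $z\in\R^m_+$ with $z^{(1)}\le t_{k+1}$, and sends $t_ke_1$ to $y_k$. As in Step~2, $g_N\circ\dots\circ g_1$ sends every $t_ke_1$ to $y_k$. As in Step~3, we obtain $N$ layers of width $m+1$ and an output layer, to which layers $z\mapsto\vs(z)$ may be appended.
\end{proof}

\section{Universal approximation theorem}\label{sec:uat}

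The depth estimate uses two classical facts, valid for $1\le p<\infty$. A bounded Lipschitz domain has a bounded extension operator $E:W^{1,p}(\Omega)\to W^{1,p}(\R^d)$ \cite[Chapter VI]{Stein}. On a cube $P$ of side $r$, a function $F$ with mean $F_P$ satisfies the Poincar\'e inequality $\|F-F_P\|_{L^p(P)}\le C_{d,p}\,r\,\|\nabla F\|_{L^p(P)}$.

\begin{proof}[Proof of Theorem \ref{thm:uat}]
\textbf{Step 1 (Step functions).}
Fix a half-open cube $Q\supset\Omega$ and a nonnegative extension $F\in L^p(Q)$ of $f$. Cut $Q$ into $n^d$ equal cells, and let $F_n$ equal the mean of $F$ on each cell. Then $F_n\to F$ in $L^p(Q)$, because this holds for uniformly continuous functions and averaging is a contraction. Fix $n$ with $\|F-F_n\|_{L^p(Q)}<\varepsilon/2$.

If $\Omega$ is Lipschitz and $f\in W^{1,p}(\Omega)$, take $F=|Ef|$. Summing the $p$-th powers of the Poincar\'e inequality over the cells gives $\|F-F_n\|_{L^p(Q)}\le C_0\|f\|_{W^{1,p}(\Omega)}/n$ with $C_0=C_0(\Omega,d,p)$. We can then choose
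\begin{equation}\label{eq:n}
n\le 1+2C_0\|f\|_{W^{1,p}(\Omega)}\,\varepsilon^{-1}.
\end{equation}

\smallbreak
\noindent\textbf{Step 2 (Collapsing the cells).}
Let $0<\delta<1$. For $k=n,\dots,2n-1$, the map
\[
q_k=h_{k-\delta,\,n/\delta}\circ h_{k,1}
\]
fixes $[0,k-\delta]$ pointwise and sends all of $[k,\infty)$ to $k-n$. Thus $q_j$ fixes the interval $[k,k+1-\delta]$ when $j>k$, and it fixes the point $k-n\in[0,n-1]$ when $j<k$. It follows that $q=q_n\circ\dots\circ q_{2n-1}$ equals $k-n$ on $[k,k+1-\delta]$.

Use affine coordinates, absorbed into the first layer, in which the cells are the cubes $\kappa+[0,1)^d$ with $\kappa\in\{n,\dots,2n-1\}^d$. Call $\kappa+[0,1-\delta]^d$ the \emph{core} of the cell. Apply $q$ to the $d$ coordinates in turn. The active coordinate uses two neurons, and each other coordinate passes through one neuron $\sigma$. For inputs in a core these other coordinates are nonnegative, hence unchanged. So $2dn$ layers of width $d+1$, followed by a linear map, send the cores to $n^d$ distinct points.

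\smallbreak
\noindent\textbf{Step 3 (Assigning the values).}
By Theorem~\ref{thm:main}, another $n^d+1$ layers, the first of which absorbs that linear map, send these points to the corresponding values of $F_n$. Finish with $\sigma\circ h_{K,1}$, where $K=\max F_n$; this takes two layers. The resulting network has width $d+1$ and depth
\[
L=n^d+2dn+3 .
\]
It takes values in $[0,K]$ everywhere and equals $F_n$ on the cores. The cores miss a fraction at most $d\delta$ of $Q$, so
\[
\|\phi-F_n\|_{L^p(Q)}\le K\,(d\delta|Q|)^{1/p}<\varepsilon/2
\]
for small $\delta$. Hence $\|\phi-f\|_{L^p(\Omega)}<\varepsilon$. Since $L$ does not depend on $\delta$, \eqref{eq:n} gives \eqref{eq:depth}.
\end{proof}

\section{Further comments and open problems}\label{sec:comments}

\noindent\textbf{(1) The least depth.}
Depth linear in $N$ is unavoidable, even for two classes. A ReLU architecture that realizes every binary labelling of every set of $N$ points has at least $N/6$ parameters \cite[Theorem 1]{Siegel}; see also \cite{Sontag}. A network of width $2$ and depth $L$ on the line has at most $6L$ parameters. We do not know the best constant in front of $N$.

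\smallbreak
\noindent\textbf{(2) The size of the weights.}
By \eqref{eq:g}, $a_k$ is the distance travelled by the $k$-th point divided by the gap $t_k-t_{k+1}$, so it is large when two projections are close. How small can the weights be made if the depth is kept at $N+1$?

\appendix
\section{The depth estimate depends on the shape of the domain}\label{app}

We justify Remark~\ref{rem:domain} by counting linear pieces, as in \cite{Telgarsky}. The preceding proofs do not use this appendix.

\begin{proposition}
Let $d\ge2$, $1\le p<\infty$ and $L\ge1$. There are a bounded domain $\Omega\subset\R^d$ with $|\Omega|=1$ and a function $f\ge0$ with $\|f\|_{W^{1,p}(\Omega)}\le2$ such that $\|\phi-f\|_{L^p(\Omega)}\ge1/16$ for every network of width at most $d+1$ and depth at most $L$.
\end{proposition}

\begin{proof}
Put $P=(d+2)^L$, $n=8P$ and $\eta=n^{-p}<1/2$. Let $T$ be the union of the intervals $T_j=(2j/n,(2j+1)/n)$, $0\le j<n$. Let $B\subset A$ be open cubes in $\R^{d-1}$ of measures $\eta$ and $1-\eta$. The comb
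\[
\Omega=(T\times A)\cup\bigl((0,2)\times B\bigr)
\]
is open and connected and has measure $1$. Let $f(x)=u(x^{(1)})$, where $u:\R\to[0,1]$ is $n$-Lipschitz and equals $0$ on $T_j$ for even $j$ and $1$ on $T_j$ for odd $j$. Then $\|f\|_{L^p(\Omega)}\le1$ and $\|\nabla f\|^p_{L^p(\Omega)}\le n^p\eta=1$.

Fix $z\in A$. The function $s\mapsto\phi(s,z)$ has at most $P$ affine pieces, since each layer cuts each existing piece into at most $d+2$. After removing at most $2P$ points from $\R$, we are left with intervals on each of which either $\phi>1/2$ throughout or $\phi\le1/2$ throughout. The $4P$ sets $T_{2i}\cup T_{2i+1}$ have disjoint convex hulls, so at least $2P=n/4$ of them lie within a single such interval. For each of these, $|\phi-f|\ge1/2$ on all of $T_{2i}$ or on all of $T_{2i+1}$. Integrating over $z\in A$ gives
\[
\|\phi-f\|_{L^p(\Omega)}^p\ge(1-\eta)\cdot\frac n4\cdot\frac1n\cdot2^{-p}\ge\frac{2^{-p}}{8}\ge16^{-p}.\qedhere
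\]
\end{proof}

\end{document}
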